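# Exact limits of design-based causal inference and A/B testing under local network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basse and Airoldi (2017) showed that under arbitrary interference, with outcomes bounded by $M$, every estimator has worst-case mean squared error at least $M^2/8$ under two standard designs. We determine how much of this obstruction survives when interference is local and both the design and the estimator are chosen optimally. For the total treatment effect, we characterize all network sequences whose minimax risk tends to its value under arbitrary interference, $M^2/4$. Our main theorem identifies the limiting minimax risk on stochastic block models, for any fixed interference radius and any continuous functional of the outcome distributions. Away from explicit transition points, the limit is the risk of a two-sample survey that does not depend on the population size. On Erdős–Rényi networks with $N$ units and neighborhoods of size $\sqrt{cN\log N}$, the limit for the total effect is a positive step function of $c$. It equals $M^2/16$ for $7/12<c<1$, where treating the neighborhood of one random unit is asymptotically optimal, and it jumps to $M^2/4$ at $c=1$. For Bernoulli and balanced complete randomization we find the whole transition, which occurs at neighborhood size $\log_2N$.

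## 1 Introduction

An experiment exhibits interference when treating one unit can change the outcome of another. Vaccines protect the contacts of those who receive them (Hudgens and Halloran, 2008), and features of online platforms affect the friends of their users (Ugander et al., 2013). With no restriction on such effects, a larger experiment need not be more informative. The usual remedy is to assume that effects travel only a few steps in a known network. This paper asks when that remedy fails, and exactly how much error then remains.

### 1.1 Background and set-up

Each of $N$ units receives treatment $A$ or $B$. We take the design-based view: the potential outcomes $Y_i(\mathbf Z)$, $\mathbf Z\in\{A,B\}^N$, are fixed, and errors are averaged over the random assignment only. A *strategy* is a design together with an estimator.

Following the non-identification results of Manski (2013), Basse and Airoldi (2017, Theorem 2) proved the lower bound $M^2/8$ under arbitrary interference. It applies to the Bernoulli and completely randomized designs, and to functions of the all-$A$ and all-$B$ outcomes whose range covers $[0,M]$. They also studied one-step interference on an Erdős–Rényi network with edge probability $p$. There the Horvitz–Thompson estimator (Aronow and Samii, 2017) under the Bernoulli design has vanishing expected variance if $p<1/N$, and diverging expected variance if $p\ge N^{-1/2}$.

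Later work optimizes the strategy. Kandiros et al. (2024) attain variance $O(\lambda/N)$ for the total effect, where $\lambda$ is the largest eigenvalue of the graph that joins units with overlapping neighborhoods. Kandiros, Harshaw and Sävje (2026) formulate the minimax problem over all strategies and bound its value, up to constants, through a conflict graph. Karwa and Airoldi (2026) obtain lower bounds from sets of jointly missing outcomes, with matching rates for partial interference and restricted-growth networks, among other settings. Karwa, Airoldi and Rubin (2026) show that unbiased estimation under graph-unaware designs can require a population exponential in the degree.

On the networks of main interest here, $\lambda$ has order $N$ and the risk has order one, so rates do not distinguish a useful experiment from a useless one. To our knowledge, the limiting risk in this regime has not been determined before.

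### 1.2 Contributions

There are three results. Theorem 1 extends the Basse–Airoldi bound for the total effect to every design and every network. It has the sharp constant and comes with a converse. Theorem 2, the main result, replaces the lower bound by an exact limit on block models, for a broad class of estimands. Its consequences include two sharp thresholds and explicit values of the risk. Theorem 3 gives the limiting risk of the best estimator under Bernoulli and balanced complete randomization, on Erdős–Rényi networks of every density.

For theorists, the main tool is a sampling lemma: jointly observable groups of units represent the population, for all outcomes at once, as soon as each of their sub-patterns occurs far more than $N$ times. For practitioners, the message is that an arbitrarily large experiment can be worth a single observation of one arm, even when each unit depends on a vanishing fraction of the population.

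## 2 Local interference and arbitrary interference

### 2.1 Setup

The units are the vertices of a known undirected graph $G$. Fix $k\ge1$, and let $\mathcal N_i$ be the set of units within distance $k$ of $i$, including $i$.

**Assumption 1 (bounded outcomes).** $0\le Y_i(\mathbf Z)\le M$ for all $i$ and $\mathbf Z$.

**Assumption 2 ($k$-local interference).** $Y_i(\mathbf Z)$ depends only on the coordinates of $\mathbf Z$ in $\mathcal N_i$.

The complete graph gives arbitrary interference. Let $a_i$ and $b_i$ be the outcomes of unit $i$ when everyone receives $A$ and when everyone receives $B$. Our estimands $\theta$ are functions of these $2N$ numbers.

**Example 1.** The total treatment effect is $\tau=\bar a-\bar b$, where bars denote population averages.

**Definition 1.** The minimax risk is
$$R(G)=\inf_{\text{design},\ \hat\theta}\ \sup_Y\ \mathbb E(\hat\theta-\theta)^2,$$
where $Y$ ranges over the potential outcomes satisfying Assumptions 1 and 2.

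Both the strategy and the worst-case outcomes may depend on $G$. Strategies may use auxiliary randomness; averaging it out given $\mathbf Z$ never increases the error. Adding edges enlarges the class of outcomes, so it cannot decrease the risk, whether the design is fixed or optimized.

**Definition 2.** Two units are *separated* if their distance exceeds $2k$, that is, if their neighborhoods are disjoint. Two sets $S,T$ are separated if every unit of $S$ is separated from every unit of $T$.

An assignment *reveals* $a_i$ if it gives $A$ to all of $\mathcal N_i$, and likewise for $b_i$. One assignment can reveal $(a_i)_{i\in S}$ and $(b_j)_{j\in T}$ if and only if $S$ and $T$ are separated.

### 2.2 When locality does not help

Let $\varepsilon(G)$ be the largest fraction of the units that can be grouped into disjoint pairs of separated units.

**Theorem 1.** *For the total effect, every $N$ and every network $G$,*
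$$\frac{(1-\varepsilon(G))^2M^2}{4}\ \le\ R(G)\ \le\ \frac{M^2}{4+\varepsilon(G)} .$$
*Hence $R(G)=M^2/4$ if and only if $G$ has diameter at most $2k$. Along any sequence of networks, $R(G)\to M^2/4$ if and only if $\varepsilon(G)\to0$.*

All proofs are in the appendix. The lower bound is a missing-outcome argument of the kind used by Basse and Airoldi (2017) and systematized by Karwa and Airoldi (2026). The upper bound shows that a shortage of separated pairs is the only way for local interference to be as bad as arbitrary interference.

## 3 The exact risk on random networks

### 3.1 Block models and surveys

**Assumption 3 (block model).** The units form a fixed number $K$ of known blocks, of sizes $N_x$ with $N_x/N\to w_x>0$. Unit $i$ lies in block $x(i)$. Edges are independent, and $ij$ is present with probability $P_{x(i)x(j)}$. The symmetric matrix $P$ may depend on $N$ and satisfies $(N\max_{x,y}P_{xy})^{2k}\le N^{1+o(1)}$.

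This range of densities contains every transition described below. The model enters our results through the symmetric $K\times K$ matrix
$$Q=P\,\big(\operatorname{diag}(N_1,\dots,N_K)\,P\big)^{2k-1}.$$
Up to a negligible error, $Q_{xy}$ is the expected number of paths of length $2k$ between a unit of block $x$ and a unit of block $y$. Limits of risks, and the symbol $o_P(1)$, refer to convergence in probability over $G$.

**Assumption 4 (continuous estimand).** Let $\hat F_x$ be the empirical distribution of $(a_i,b_i)$ in block $x$. Uniformly over outcomes, $\theta=g(\hat F_1,\dots,\hat F_K)+o(1)$, where $g$ is a fixed weakly continuous function of $K$ distributions on $[0,M]^2$.

Examples are the total effect, block-specific effects, the variance of the individual effects, and the Wasserstein distance between the two outcome distributions.

The limit is described by a problem with no network in it. Write $\mathbb N=\{0,1,\dots\}$.

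**Definition 3.** Let $\mathcal D\subset\mathbb N^K\times\mathbb N^K$. In a *$\mathcal D$-survey* the unknown parameter is a list $F=(F_1,\dots,F_K)$ of distributions on $[0,M]^2$. The statistician chooses a distribution on $\mathcal D$ and draws sample sizes $(s,t)$ from it. For each $x$, she observes $s_x$ draws from the first marginal of $F_x$ and $t_x$ draws from the second, all independent. We write $r(\mathcal D)$ for the minimax mean squared error for $g(F)$, optimized over the distribution of $(s,t)$ and the estimator.

### 3.2 The limit theorem

Put $|s|=\sum_xs_x$. With inequalities between vectors read coordinatewise, define
$$\Lambda_N(s,t)=\min_{0\ne s'\le s,\ \ 0\ne t'\le t}\Big\{(|s'|+|t'|-1)\log N-s'^{\top}Qt'\Big\},$$
and set $\Lambda_N(s,t)=+\infty$ if $s=0$ or $t=0$. Let
$$\mathcal D^-=\{(s,t):\Lambda_N(s,t)\to+\infty\},\qquad \mathcal D^+=\{(s,t):\Lambda_N(s,t)\not\to-\infty\}.$$

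**Theorem 2.** *Under Assumptions 1–4,*
$$r(\mathcal D^+)-o_P(1)\ \le\ R(G)\ \le\ r(\mathcal D^-)+o_P(1).$$
*In particular, suppose that $Q/\log N\to C$, and that $s^\top Ct\ne|s|+|t|-1$ for all nonzero $s,t\in\mathbb N^K$. Then $R(G)\to r(\mathcal D_C)$, where*
$$\mathcal D_C=\big\{(s,t):\ s'^{\top}Ct'<|s'|+|t'|-1\ \text{ for all } 0\ne s'\le s,\ 0\ne t'\le t\big\}.$$

The second statement follows from the first, because its hypothesis gives $\mathcal D^-=\mathcal D^+=\mathcal D_C$. That hypothesis excludes only a countable union of hyperplanes.

To interpret $\Lambda_N$, note that the expected number of separated pairs of sets with block counts $(s,t)$ has order $N^{|s|+|t|}e^{-s^\top Qt}$. The theorem compares this number with $N$. If it is $o(N)$, such sets may exist, but they cover a negligible part of the population, whose outcomes can be uninformative. If it is much larger than $N$, and the same holds for all smaller counts, then a random such pair behaves like a stratified random sample. This remains true when the outcomes are chosen with full knowledge of the network.

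The design attaining the upper bound draws such a pair $(S,T)$, gives $A$ to the neighborhoods of $S$, and gives $B$ to everyone else. Treating whole neighborhoods is a familiar device, used in ego-cluster designs (Saint-Jacques et al., 2019) and in the lit-ball design of Karwa and Airoldi (2026).

### 3.3 Consequences for the total effect

**Proposition 1.** *For the total effect, under Assumptions 1–3:*

*(a) $R(G)\to0$ if and only if $\max_{x,y}Q_{xy}=o(\log N)$.*

*(b) $R(G)\to M^2/4$ if and only if $\min_{x,y}Q_{xy}-\log N\to\infty$.*

For an Erdős–Rényi network, $K=1$ and $Q$ is the number $q=N^{2k-1}p^{2k}$. If $q\sim c\log N$, typical neighborhoods have about $(Np)^k\sim\sqrt{cN\log N}$ units. The ratio $(s+t-1)/(st)=1-(1-1/s)(1-1/t)$ is nonincreasing in $s$ and $t$, so
$$\mathcal D_c=\{(s,t)\in\mathbb N^2:\ st=0\ \text{ or }\ s+t-1>cst\}.$$
Let $\rho(c)$ be the minimax risk for estimating $\alpha-\beta$ from independent $\mathrm{Bin}(s,\alpha)$ and $\mathrm{Bin}(t,\beta)$ variables, when $(s,t)$ is drawn from an optimally chosen distribution on $\mathcal D_c$. This function is nondecreasing, and it is locally constant outside the countable set $\mathcal E=\{(s+t-1)/(st):s,t\ge1\}$, which is closed in $(0,\infty)$.

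**Proposition 2.** *Consider the total effect on an Erdős–Rényi network. If $q/\log N\to c\in(0,\infty)\setminus\mathcal E$, then $R(G)\to M^2\rho(c)$. Moreover:*

*(a) For each integer $j\ge1$ and each $c\in(0,1/j)$,*
$$\frac1{4(1+c^{-1/2})^2}\le\rho(c)\le\frac1{4(1+\sqrt j)^2}.$$
*The upper bound is an equality on a nonempty interval $(c_j,1/j)$.*

*(b) $\rho(c)=1/4$ for $c\ge1$, $\ \rho(c)=1/16$ for $7/12\le c<1$, and $\rho(c)<1/16$ for $c<7/12$.*

*(c) $R(G)\to M^2/16$ whenever $q-\frac7{12}\log N\to\infty$ and $\log N-q\to\infty$.*

Table 1 collects these results. Its last row extends to all larger $p$ by monotonicity and Theorem 1. The risk quadruples while $q$ crosses a window of bounded width around $\log N$. Just below that window, an asymptotically optimal design treats the neighborhood of one random unit.

| $q=N^{2k-1}p^{2k}$ | limit of $R(G)/M^2$ |
|---|---|
| $o(\log N)$ | $0$ |
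| $\sim c\log N$, with $c\notin\mathcal E$ | $\rho(c)>0$ |
| between $\frac7{12}\log N+\omega(1)$ and $\log N-\omega(1)$ | $1/16$ |
| at least $\log N+\omega(1)$ | $1/4$ |

*Table 1: Minimax risk for the total effect on Erdős–Rényi networks. Here $\omega(1)$ is any sequence tending to infinity.*

## 4 Discussion

### 4.1 Designs that ignore the network

The designs studied by Basse and Airoldi break down on much sparser networks. For a fixed design $\mathcal R$, let $R_{\mathcal R}(G)$ be the minimax risk for the total effect over all estimators, which may use $G$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $G$ be an Erdős–Rényi network with any $p=p_N$, and put*
$$\xi_N=\frac{(Np)^k-\log_2N}{(\log_2N)^{1-1/(2k)}} .$$
*For the Bernoulli$(1/2)$ design, and for complete randomization into two equal groups,*
$$R_{\mathcal R}(G)=M^2\Phi(\xi_N)^2+o_P(1).$$
*For every sequence of designs that does not depend on $G$, $\ R_{\mathcal R}(G)\ge M^2\Phi(\xi_N)^2/4-o_P(1)$.*

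So a design that ignores the network permits uniformly consistent estimation only up to neighborhood size $\log_2N$. A design that uses the network permits it up to size $o(\sqrt{N\log N})$. Beyond the first threshold, the two standard designs have limiting risk $M^2$, the risk of reporting zero without running an experiment.

### 4.2 Connection with random graph theory

Separated sets are a version of the bi-holes of extremal graph theory (Axenovich et al., 2020). In an Erdős–Rényi network, separated pairs of units disappear only at $q\approx2\log N$ (Bollobás, 1981). Proposition 1 shows that they lose their statistical value at half that level.

The comparison of subgraph counts with $N$ also governs vertex Ramsey properties of random graphs (Łuczak, Ruciński and Voigt, 1992). In our setting the separation events are dependent, and we need asymptotically exact counts for all colorings. Lemma 2 obtains them by counting long sequences of samples, in the spirit of the planting method of Achlioptas and Coja-Oghlan (2008).

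### 4.3 Scope of the results

Some restriction on the estimand is unavoidable in a lower bound for all designs, since any function of $(a_i)$ alone is learned exactly by giving everyone $A$. Theorem 2 accounts for this through $r(\mathcal D)$, but it does not cover discontinuous estimands. Inside a transition window, where $\mathcal D^-\ne\mathcal D^+$, it gives two bounds and not necessarily a limit. Finally, we have a closed form for $\rho$ only on the intervals listed in Proposition 2.

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proceedings of FOCS 2008*.

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics* 11, 1912–1947.

Axenovich, M., Sereni, J.-S., Snyder, R. and Weber, L. (2020). Bipartite independence number in graphs with bounded maximum degree. arXiv:2002.10930.

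Basse, G. W. and Airoldi, E. M. (2017). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. arXiv:1705.05752.

Bollobás, B. (1981). The diameter of random graphs. *Transactions of the American Mathematical Society* 267, 41–52.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics* 21, 182–197.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103, 832–842.

Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

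Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Karwa, V., Airoldi, E. M. and Rubin, D. B. (2026). Average versus expected causal effects under interference: Modeling assumptions and estimation bottlenecks. arXiv:2611.12690.

Łuczak, T., Ruciński, A. and Voigt, B. (1992). Ramsey properties of random graphs. *Journal of Combinatorial Theory, Series B* 56, 55–68.

Manski, C. F. (2013). Identification of treatment response with social interactions. *The Econometrics Journal* 16, S1–S23.

Saint-Jacques, G., Varshney, M., Simpson, J. and Xu, Y. (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: Network exposure to multiple universes. *Proceedings of KDD 2013*, 329–337.

## A Technical appendix

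By rescaling we take $M=1$. In every lower bound we set $Y_i(\mathbf Z)=0$ whenever $\mathbf Z$ is not constant on $\mathcal N_i$. The data then consist of $\mathbf Z$ and the revealed values $a_i$, $b_j$.

### A.1 Separation probabilities

We use two standard inequalities (Janson, Łuczak and Ruciński, 2000, Section 2.2). In a graph with independent edges, let each event $E_u$ assert that a specified set of edges is present. Then
$$\prod_u\big(1-\mathbb P(E_u)\big)\ \le\ \mathbb P(\text{no }E_u\text{ occurs})\ \le\ \exp\Big(-\sum_u\mathbb P(E_u)+\Delta\Big),$$
where $\Delta$ sums $\mathbb P(E_u\cap E_v)$ over pairs $u\ne v$ whose edge sets intersect. The left inequality is due to Harris and the right one to Janson.

For a simple graph $H$ on the units, let $e(H)$ be its number of edges and put $Q(H)=\sum_{ij\in H}Q_{x(i)x(j)}$. Call $H$ *separated* if the two ends of each of its edges are separated in $G$.

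**Lemma 1.** *Under Assumption 3 there is $\zeta_N=N^{-1/(2k)+o(1)}$ such that every $H$ of maximum degree $D\ge1$ satisfies*
$$\big|\log\mathbb P(H\text{ is separated})+Q(H)\big|\le\zeta_N\,D\,e(H).$$

*Proof.* Put $\ell=2k$, $\ d=\max(N\max P_{xy},N^{1/\ell})$, $\ \bar p=d/N$ and $\bar q=d^\ell/N$. Then $1\le\bar q=N^{o(1)}$ and $\bar p\le\bar q/d\to0$. Implied constants depend only on $k$.

The number $Q_{x(i)x(j)}$ is the sum, over all sequences of $\ell-1$ intermediate units between $i$ and $j$, of the product of the corresponding entries of $P$. Sequences that do not form a path contribute $O(N^{\ell-2}\bar p^\ell)=O(\bar q/N)$. So the expected number of $i$–$j$ paths of length $\ell$ is $Q_{x(i)x(j)}-O(\bar q/N)$. The expected number of shorter $i$–$j$ paths is $O(\bar q/d)$.

Apply Harris's inequality to all paths of length at most $\ell$ whose ends form an edge of $H$. Since $-\log(1-u)\le(1+2\bar p)u$ for $0\le u\le\bar p\le1/2$,
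$$\log\mathbb P(H\text{ is separated})\ge-Q(H)-O\big(e(H)\bar q^2/d\big).$$

For the reverse bound, apply Janson's inequality to those paths that have length exactly $\ell$. Fix one of them, $\Gamma$. Another such path $\Gamma'$ that overlaps it shares $j\in\{1,\dots,\ell-1\}$ edges with it. These edges form a forest with $f\ge1$ components and $j+f$ vertices. There are $O(1)$ choices for the forest and for the positions of its vertices along $\Gamma'$. Given these choices, the number of ways to complete $\Gamma'$ is at most:

- $2e(H)N^{\ell-1-j-f}\le DN^{\ell-j-f}$, if neither end of $\Gamma'$ is in the forest;
- $DN^{\ell-j-f}$, if exactly one end is in the forest;
- $N^{\ell+1-j-f}$, if both ends are in the forest. Here $f\ge2$, since a connected subgraph of $\Gamma'$ containing both ends is all of $\Gamma'$.

Each count is at most $DN^{\ell-j-1}$. Given that $\Gamma$ is present, $\Gamma'$ is present with probability at most $\bar p^{\,\ell-j}$. The conditional expected number of paths overlapping $\Gamma$ is therefore $O(Dd^{\ell-1}/N)=O(D\bar q/d)$. Summing over $\Gamma$ gives $\Delta=O(e(H)D\bar q^2/d)$. The lemma follows with $\zeta_N$ a constant multiple of $\bar q^2/d$. ∎

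### A.2 Separated samples are representative

Fix $(s,t)$ and put $h=|s|+|t|$. Let $\mathcal T$ be the set of $h$-tuples of distinct units whose first $|s|$ entries have block counts $s$ and whose last $|t|$ entries have block counts $t$, with the blocks in a fixed order. For $v\in\mathcal T$, let $H_v$ be the complete bipartite graph between these two groups of entries. Define
$$\mathcal X=\mathcal X(s,t)=\{v\in\mathcal T:H_v\text{ is separated}\}.$$
For a coloring $\chi$ of the units, write $\chi(v)=(\chi(v_1),\dots,\chi(v_h))$.

**Lemma 2.** *Let $(s,t)\in\mathcal D^-$, let $\mathcal C$ be a fixed finite set, and let $\eta>0$. With probability tending to one, $\mathcal X$ is nonempty and the following holds for every $\chi:\{1,\dots,N\}\to\mathcal C$. The laws of $\chi(v)$, for $v$ uniform on $\mathcal X$ and for $v$ uniform on $\mathcal T$, are within $2\eta$ in total variation.*

*Proof.* If $s=0$ or $t=0$, then $\mathcal X=\mathcal T$. Otherwise put $\Lambda=\Lambda_N(s,t)\to\infty$, $\ \pi=e^{-s^\top Qt}$ and $\mu=|\mathcal T|\pi$. Note that $|\mathcal T|$ has order $N^h$.

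*Step 1: overlaps.* Lemma 1 gives $\mathbb E|\mathcal X|=(1+o(1))\mu$. Suppose $v,v'\in\mathcal T$ share exactly $j$ units; there are $O(N^{2h-j})$ such ordered pairs. Let $s',t'$ be the block counts of the shared units in the two groups of $v$, so that $|s'|+|t'|=j$. Then $Q(H_v\cap H_{v'})\le s'^\top Qt'$. Lemma 1, applied to $H_v\cup H_{v'}$, gives
$$\mathbb P(v,v'\in\mathcal X)\le(1+o(1))\,\pi^2e^{s'^\top Qt'}.$$
The contributions to $\mathbb E|\mathcal X|^2$ are as follows.

- Pairs with $j=0$ contribute at most $(1+o(1))\mu^2$.
- Pairs with $j\ge1$ and with $s'=0$ or $t'=0$ contribute $O(\mu^2/N)$.
- Pairs with $s'\neq0$ and $t'\ne0$ contribute $O(\mu^2e^{-\Lambda}/N)$, because $s'^\top Qt'\le(j-1)\log N-\Lambda$. This class contains every pair for which $H_v$ and $H_{v'}$ share an edge, including $v=v'$.

By Chebyshev's inequality, $|\mathcal X|/\mu\to1$ in probability.

Call $v\in\mathcal X$ *typical* if it shares a unit with at most $\mu(\log N)/N$ members of $\mathcal X$, and shares an edge with at most $\mu e^{-\Lambda/2}/N$ members. By the bounds above, the expected number of atypical members is $O(\mu/\log N+\mu e^{-\Lambda/2})=o(\mu)$. Hence, for some deterministic $\gamma_N\to0$, the event
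$$\Omega=\big\{|\mathcal X|\le(1+\gamma_N)\mu,\text{ and at least }(1-\gamma_N)\mu\text{ tuples are typical}\big\}$$
has probability tending to one.

*Step 2: many scattered sequences.* Let
$$m=\Big\lceil\frac{(1+\log|\mathcal C|)N}{2\eta^2}\Big\rceil,\qquad D=\lceil\log^2N\rceil .$$
Call a sequence in $\mathcal T^m$ *scattered* if its $m$ graphs $H_v$ are pairwise edge-disjoint and no unit occurs in more than $D$ of its tuples.

On $\Omega$, build a scattered sequence from typical tuples, one term at a time. At each stage, at most $m\mu e^{-\Lambda/2}/N=o(\mu)$ candidates share an edge with an earlier term. At most $hm/D$ units have already been used $D$ times. Each of these lies in a typical tuple, and hence in at most $\mu(\log N)/N$ members of $\mathcal X$. Together they rule out only $o(\mu)$ further candidates. So every stage offers at least $(1-o(1))\mu$ choices. Since $m=O(N)$,
$$\text{on }\Omega,\quad\mathcal X^m\text{ contains at least }\mu^me^{-o(N)}\text{ scattered sequences,}\tag{1}$$
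where the $o(N)$ term is deterministic.

*Step 3: few skewed sequences.* A *test* is a function $\varphi(v)=\mathbf 1\{\chi(v)\in E\}$, where $\chi$ is a coloring and $E\subset\mathcal C^h$. There are $O(|\mathcal C|^N)$ tests. Call a sequence in $\mathcal T^m$ *skewed* if the average of some test along the sequence exceeds its mean on $\mathcal T$ by more than $\eta$. By Hoeffding's inequality and the choice of $m$, the number of skewed sequences is at most
$$O(|\mathcal C|^N)\,e^{-2\eta^2m}\,|\mathcal T|^m=O\big(e^{-N}|\mathcal T|^m\big).$$

Being skewed and being scattered are properties that do not involve $G$. For a scattered sequence, the union $H$ of its graphs has $Q(H)=m\,s^\top Qt$, has $O(N)$ edges, and has maximum degree at most $hD$. By Lemma 1, the sequence lies in $\mathcal X^m$ with probability at most $\pi^me^{o(N)}$. Let $J$ count the sequences in $\mathcal X^m$ that are both skewed and scattered. Then
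$$\mathbb EJ\le\mu^me^{-N+o(N)}.\tag{2}$$

*Step 4: comparison.* Suppose that $\Omega$ holds and the conclusion of the lemma fails. Then some test has a mean on $\mathcal X$ that exceeds its mean on $\mathcal T$ by more than $2\eta$. Apply Hoeffding's inequality to this one test, under uniform sampling from $\mathcal X$. At most $|\mathcal X|^me^{-2\eta^2m}\le\mu^me^{-N+o(N)}$ sequences in $\mathcal X^m$ are not skewed. Together with (1), this gives $J\ge\mu^me^{-o(N)}$. By (2) and Markov's inequality, that event has probability at most $e^{-N+o(N)}$. ∎

### A.3 Proof of theorems

**Proof of Theorem 1.** Take a largest collection of disjoint separated pairs. It covers $\varepsilon N$ units, where $\varepsilon=\varepsilon(G)$. Let $U$ be the set of remaining units. No two units of $U$ are separated.

For the lower bound, let $\alpha,\beta$ be independent and uniform on $\{0,1\}$. Put $(a_i,b_i)=(\alpha,\beta)$ on $U$ and $(0,0)$ elsewhere, so that $\tau=(1-\varepsilon)(\alpha-\beta)$. No assignment reveals both $\alpha$ and $\beta$. The posterior variance of $\tau$ is therefore always at least $(1-\varepsilon)^2/4$.

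For the upper bound, put $w=\varepsilon/(4+\varepsilon)$ and use the following strategy.

- With probability $(1-w)/2$, give everyone $A$ and report $\bar a-1/2$.
- With probability $(1-w)/2$, give everyone $B$ and report $1/2-\bar b$.
- With probability $w$, choose a paired unit $i$ uniformly, with partner $j$. Give $A$ to $\mathcal N_i$ and $B$ to all other units, and report $a_i-b_j$.

Let $V=\bar a(1-\bar a)+\bar b(1-\bar b)$. The first two branches contribute $(1-w)(1/4-V/2)$ to the mean squared error, which settles the case $\varepsilon=0$.

If $\varepsilon>0$, then in the third branch $i$ is uniform on $\varepsilon N$ units, so
$$\mathbb E(a_i-\bar a)^2\le\frac1{\varepsilon N}\sum_{u=1}^N(a_u-\bar a)^2\le\frac{\bar a(1-\bar a)}{\varepsilon}.$$
The analogous bound holds for $b_j$. The third branch thus contributes at most $2wV/\varepsilon=(1-w)V/2$. The total is at most $(1-w)/4=1/(4+\varepsilon)$. ∎

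**Proof of Theorem 2.** The space of distributions on $[0,1]^2$ is compact in the Wasserstein metric, which metrizes weak convergence. So $g$ is bounded and uniformly continuous.

*Lower bound.* The function $\Lambda_N$ is nonincreasing in $(s,t)$, so the complement of $\mathcal D^+$ is closed upwards. Like every subset of $\mathbb N^{2K}$, it has finitely many minimal elements (Dickson's lemma).

For each minimal element $(s,t)$ and each $N$, choose $(s',t')$ attaining the minimum in $\Lambda_N(s,t)$. By Lemma 1, the expected number of separated pairs of sets with block counts $(s',t')$ is at most
$$(1+o(1))N^{|s'|+|t'|}e^{-s'^\top Qt'}=(1+o(1))Ne^{\Lambda_N(s,t)}=o(N).$$
Let $U$ consist of the units that lie in none of these sets. Then $|U|=N-o_P(N)$. Every separated pair $S,T\subset U$ has block counts in $\mathcal D^+$, since otherwise it would contain one of the pairs just excluded.

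Fix $G$ and any strategy on $G$. Given a survey parameter $F$, draw $(a_i,b_i)\sim F_{x(i)}$ independently for $i\in U$, and put $a_i=b_i=0$ for $i\notin U$. Empirical distributions on $[0,1]^2$ converge in expected Wasserstein distance, uniformly over the sampled law. Since only $o_P(N)$ units lie outside $U$, Assumption 4 gives
$$\sup_F\ \mathbb E_F\big(\theta-g(F)\big)^2=o_P(1).\tag{3}$$

Let $S(\mathbf Z)$ and $T(\mathbf Z)$ be the sets of units in $U$ whose $a_i$, respectively $b_i$, is revealed by $\mathbf Z$. These sets are separated, and in particular disjoint. A $\mathcal D^+$-survey can therefore simulate the experiment. It draws $\mathbf Z$ from the design, requests the block counts of $S(\mathbf Z)$ and $T(\mathbf Z)$, attaches its observations to those units, fills in zeros elsewhere, and applies $\hat\theta$. The result has the same law as $\hat\theta$ under the random outcomes above. By Minkowski's inequality and (3),
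$$r(\mathcal D^+)^{1/2}\le\Big(\sup_Y\mathbb E(\hat\theta-\theta)^2\Big)^{1/2}+o_P(1).$$
The last term does not depend on the strategy, so we may take the infimum over strategies.

*Upper bound.* Fix $\eta>0$. Choose a distribution $\nu$ on $\mathcal D^-$ and a survey estimator $\delta$ with worst-case risk at most $r(\mathcal D^-)+\eta$. Since $g$ is bounded, we may take $\delta$ bounded. We may also take $\nu$ finitely supported, by moving a sufficiently small tail of its mass to $(0,0)$.

Choose a finite grid in $[0,1]$ so fine that rounding all $a_i,b_i$ to it changes $g(\hat F)$ by at most $\eta$. Let $\chi(i)$ be the rounded value of $(a_i,b_i)$, and let $\tilde F$ be the list of its empirical distributions in the blocks.

The design draws $(s,t)\sim\nu$ and then draws $v$ uniformly from $\mathcal X(s,t)$. It gives $A$ to the neighborhoods of the first $|s|$ entries of $v$, and $B$ to all other units. This reveals $a_i$ for the first $|s|$ entries and $b_j$ for the last $|t|$. The estimator applies $\delta$ to the rounded values of these observations.

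Apply Lemma 2 to each of the finitely many $(s,t)$ in the support of $\nu$. With probability tending to one, the design is well defined. Simultaneously for all outcomes, the law of $\chi(v)$ is within $o_P(1)$ in total variation of its law under uniform sampling from $\mathcal T$. That law is within $O(1/N)$ of sampling with replacement from each block, under which the inputs of $\delta$ are exactly survey data with parameter $\tilde F$. The loss is bounded, so
$$\sup_Y\mathbb E\big(\delta-g(\tilde F)\big)^2\le r(\mathcal D^-)+\eta+o_P(1).$$
Also $|\theta-g(\tilde F)|\le\eta+o(1)$ uniformly over outcomes. Since $\eta$ is arbitrary, the upper bound follows. ∎

**Proof of Theorem 3.** Passing to subsequences, assume $\xi_N\to\xi\in[-\infty,\infty]$. The risk lies in $[0,1]$ and is nondecreasing in $G$. So the infinite cases follow from the finite ones by the usual monotone coupling in $p$, and we take $\xi$ finite. Put $L=\log_2N$, $\ d=Np\sim L^{1/k}$ and $n_i=|\mathcal N_i|$.

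*Neighborhood sizes.* Let $\sigma_j$ be the number of units at distance $j$ from $i$. Given the earlier layers, $\sigma_{j+1}$ is binomial with $N-\sigma_0-\dots-\sigma_j$ trials and success probability $1-(1-p)^{\sigma_j}$. Chebyshev's inequality gives $\sigma_{j+1}=d\sigma_j+O_P(d^{(j+1)/2})$ for $j<k$. Hence
$$n_i=d^{k-1}\deg(i)+O_P(d^{k-1}).$$
The standardized degrees of two fixed units converge to independent standard normal variables. By exchangeability and Chebyshev's inequality, the empirical distribution of $(n_i-d^k)/d^{k-1/2}$ converges in probability to $\Phi$.

Let $u=L^{1/4}$, which is $o(d^{k-1/2})$. Call unit $i$ *heavy* if $n_i\ge L+u$, and *light* if $n_i\le L-u$. The fraction $\phi$ of heavy units tends to $\Phi(\xi)$, and the fraction of light units tends to $1-\Phi(\xi)$.

*Lower bound for the two standard designs.* Under either design, $n$ given units all receive a given treatment with probability at most $2^{-n}$. So with probability at least $1-2^{1-u}$, no heavy unit has a constant neighborhood.

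Compare two sets of outcomes, both zero on units that are not heavy. In the first, heavy units have $(a_i,b_i)=(1,0)$; in the second they have $(0,1)$. The total effects are $\pm\phi$, and the data agree on the event above. Thus $R_{\mathcal R}(G)\ge(1-2^{1-u})\phi^2$.

*Upper bound for the two standard designs.* Let $I_i^A$ and $I_i^B$ indicate that $a_i$ and $b_i$ are revealed, and let $\pi_i$ be their common mean. Use
$$\hat\tau=\frac1N\sum_{i\text{ light}}\frac{a_iI_i^A-b_iI_i^B}{\pi_i}.$$
Its absolute bias is at most the fraction of units that are not light, which is $\Phi(\xi)+o_P(1)$.

We have $\pi_i=2^{-n_i}$ under the Bernoulli design, and $\pi_i=\prod_{0\le j<n_i}\frac{N/2-j}{N-j}$ under complete randomization. In both cases $\pi_i\ge2^{u-1}/N$ for light units and large $N$.

If $i$ and $j$ are separated, then $\operatorname{Cov}(I_i^A,I_j^A)\le0$. This follows from independence for the first design, and from the decrease of the factors in the product for the second. There are $O_P(Nd^{2k})$ other ordered pairs of light units, including those with $i=j$. Each of them satisfies $\operatorname{Cov}(I_i^A,I_j^A)/(\pi_i\pi_j)\le1/\pi_j$. Since $0\le a_i\le1$, the $A$ part of $\hat\tau$ has variance $O_P(d^{2k}2^{-u})=o_P(1)$, uniformly over outcomes. The $B$ part is handled in the same way. Hence $R_{\mathcal R}(G)\le\Phi(\xi)^2+o_P(1)$.

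*Other designs.* Fix an assignment, and call its less frequent treatment the minority treatment, breaking ties in a fixed way. Given $n_i$, the set $\mathcal N_i\setminus\{i\}$ is uniform among subsets of the other units of that size. So the probability, over $G$, that some heavy unit has its whole neighborhood under the minority treatment is at most $N2^{1-L-u}=2^{1-u}$.

If the design does not depend on $G$, then Fubini's theorem and Markov's inequality show that this event has design probability $o_P(1)$. Put $(a_i,b_i)=(\alpha,\beta)$ on heavy units and $(0,0)$ elsewhere, with $\alpha,\beta$ independent and uniform on $\{0,1\}$. Outside that event, one of $\alpha,\beta$ is not revealed. The Bayes risk is therefore at least $(1-o_P(1))\phi^2/4$. ∎

### A.4 Derivations for Section 3.3

We use the following standard fact. If $\alpha\sim\mathrm{Beta}(\kappa/2,\kappa/2)$ and a $\mathrm{Bin}(s,\alpha)$ variable is observed, then the expected posterior variance of $\alpha$ is
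$$\frac{\kappa}{4(\kappa+1)(\kappa+s)}.\tag{4}$$

**Proof of Proposition 1.** (a) If $\max Q_{xy}=o(\log N)$, then $\mathcal D^-$ contains every $(s,t)$. Stratified sample means give $r(\mathcal D^-)=0$.

Otherwise, along a subsequence, $Q_{xy}\ge c\log N$ for some fixed $x,y$ and $c>0$. Let $j=\lceil2/c\rceil$. If $s_x\ge j$ and $t_y\ge j$, then $\Lambda_N(s,t)\le(2j-1-cj^2)\log N\to-\infty$. So along this subsequence, every $(s,t)\in\mathcal D^+$ has $\min(s_x,t_y)<j$.

Let the $A$ outcomes in block $x$ and the $B$ outcomes in block $y$ be Bernoulli, with independent uniform parameters, and let all other outcomes be zero. By (4) with $\kappa=2$,
$$r(\mathcal D^+)\ge\frac{\min(w_x,w_y)^2}{6(j+2)}>0.$$
Theorem 2 completes the proof.

(b) If $\min Q_{xy}-\log N\to\infty$, then by Lemma 1 the expected number of separated pairs of units is $o(N)$. So $\varepsilon(G)\to0$, and Theorem 1 applies.

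Otherwise, along a subsequence, $e^{-Q_{xy}}\ge\eta/N$ for some fixed $x,y$ and $\eta\in(0,1/4)$. Consider the pairs of units with one member in block $x$ and the other in block $y$; their number has order $N^2$. Mark each such pair that is separated, independently, with probability $\eta e^{Q_{xy}}/N$.

By Lemma 1, a given pair is marked with probability $(1+o(1))\eta/N$, and two distinct given pairs are both marked with probability $(1+o(1))\eta^2/N^2$. A pair intersects at most $2N$ others. So it is marked and disjoint from all other marked pairs with probability at least $(1-2\eta-o(1))\eta/N$. Hence $\mathbb E\,\varepsilon(G)$ is bounded away from zero along the subsequence. By Theorem 1, $R(G)$ does not tend to $1/4$. ∎

**Proof of Proposition 2.** For the total effect with $K=1$, the survey has the same minimax risk as its binomial version. Indeed, Bernoulli marginals are a special case. Conversely, replacing each observation by a Bernoulli draw with that mean reduces the general case to the binomial one. Thus $r(\mathcal D_c)=\rho(c)$, and the convergence follows from Theorem 2.

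Independent $\mathrm{Beta}(\kappa/2,\kappa/2)$ priors on $\alpha$ and $\beta$, together with (4), give for every $\mathcal D$ and every $\kappa>0$
$$r(\mathcal D)\ge\frac{\kappa}{4(\kappa+1)}\ \inf_{(s,t)\in\mathcal D}\Big(\frac1{\kappa+s}+\frac1{\kappa+t}\Big).\tag{5}$$

*Part (a).* Suppose $1/s+1/t\ge\kappa^{-2}$ for all $(s,t)\in\mathcal D$ with $st>0$. The function $z\mapsto z/(1+\kappa z)$ is increasing and subadditive on $[0,\infty)$, and it sends $1/s$ to $1/(\kappa+s)$. So the bracket in (5) is at least $1/(\kappa+\kappa^2)$. This also holds when $st=0$. Hence
$$r(\mathcal D)\ge\frac1{4(1+\kappa)^2}.\tag{6}$$
The set $\mathcal D_c$ satisfies this hypothesis with $\kappa=c^{-1/2}$, which proves the lower bound.

If $c<1/j$, then $(j,t)\in\mathcal D_c$ for every $t$. With $X\sim\mathrm{Bin}(j,\alpha)$, the estimator $(X+\sqrt j/2)/(j+\sqrt j)$ of Hodges and Lehmann (1950) has constant risk $1/(4(1+\sqrt j)^2)$ for $\alpha$. Estimating $\beta$ by its sample mean and letting $t\to\infty$ proves the upper bound.

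For equality, let $c_j$ be the supremum of $(s+t-1)/(st)$ over pairs with $1/s+1/t<1/j$. Such pairs have $\min(s,t)\ge j+1$. Their ratios are below $1/j$, and also below $1/(j+1)+1/\max(s,t)$. So only finitely many of them exceed the midpoint of $1/(j+1)$ and $1/j$, and therefore $c_j<1/j$. For $c>c_j$, (6) applies to $\mathcal D_c$ with $\kappa=\sqrt j$.

*Part (c) and the equalities in (b).* For $c\ge1$, every pair in $\mathcal D_c$ has $st=0$. Independent uniform priors on $\{0,1\}$ give $\rho(c)\ge1/4$. Sampling one arm heavily and guessing $1/2$ for the other gives equality.

Next, a pair that dominates none of $(2,6),(6,2),(3,4),(4,3)$ has $st=0$ or $(s-1)(t-1)\le4$. In either case $1/(1+s)+1/(1+t)\ge1/2$. By (5) with $\kappa=1$, any set of such pairs has risk at least $1/16$. This applies to $\mathcal D_c$ for $c\ge7/12$. It also applies to $\mathcal D^+$ in (c), because
$$\Lambda_N(2,6)\le7\log N-12q\to-\infty,\qquad\Lambda_N(3,4)\le6\log N-12q\to-\infty,$$
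and $\Lambda_N$ is symmetric.

The matching upper bound needs only the pairs $(1,t)$. They lie in $\mathcal D_c$ for $c<1$. They lie in $\mathcal D^-$ in (c), where $\Lambda_N(1,t)=\log N-q\to\infty$ for $t\ge1$.

*The strict inequality in (b).* Let $c<7/12$, so that $(2,6)$ and $(6,2)$ are available. Put $\alpha_0=\alpha-1/2$, $\ \beta_0=\beta-1/2$ and $W=\alpha_0^2+\beta_0^2-1/4$. Let $\hat\alpha_0$ and $\hat\beta_0$ be the two sample means minus $1/2$. The mirror image of a rule exchanges the roles of the two arms and changes the sign of the estimate. Consider two rules, each used with equal probability in the stated form and in its mirror image.

Rule I takes sizes $(1,t)$ and reports $(\tfrac12+u)\hat\alpha_0-(1+v)\hat\beta_0$, for small constants $u,v$. Since $\hat\alpha_0=\pm1/2$, its stated form has risk
$$\tfrac14(\tfrac12+u)^2-2u\alpha_0^2+(1-2u)v\,\alpha_0\beta_0+v^2\beta_0^2+O(1/t).$$
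After averaging with the mirror image, the risk is
$$\tfrac1{16}-uW+v\,\alpha_0\beta_0+O(u^2+v^2+1/t).$$

Rule II takes sizes $(2,6)$ and reports $\tfrac23\hat\alpha_0-\tfrac67\hat\beta_0$. Its stated form has risk
$$\tfrac29\big(\tfrac14-\alpha_0^2\big)+\tfrac6{49}\big(\tfrac14-\beta_0^2\big)+\big(\tfrac13\alpha_0-\tfrac17\beta_0\big)^2.$$
After averaging with the mirror image, the risk is
$$\tfrac5{84}-\tfrac{47}{441}W-\tfrac2{21}\alpha_0\beta_0.$$

Use Rule II with probability $w$ and Rule I otherwise. Choose $u$ and $v$ so that $(1-w)u=-47w/441$ and $(1-w)v=2w/21$. The terms in $W$ and $\alpha_0\beta_0$ cancel, leaving the risk
$$\frac1{16}-\frac w{336}+O(w^2+1/t),$$
uniformly in $\alpha$ and $\beta$. Taking $w$ small and then $t$ large gives $\rho(c)<1/16$. ∎
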